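\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs,boxedminipage}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\E}{\mathbb{E}}
\def\eps{\varepsilon}
\def\ra{\rightarrow}
\def\ot{\otimes}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\def\bbP{\mathbb{P}}
\def\bbQ{\mathbb{Q}}
\def\inj{\mathrm{inj}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{algorithm}[thm]{Algorithm}
\newenvironment{mybox}{\begin{center}\begin{boxedminipage}{\linewidth}}{\end{boxedminipage}\end{center}}

\begin{document}

\title{Norming nets and efficient approximation schemes for operator norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

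\begin{abstract}
Brand\~ao and Harrow used covering nets to estimate the maximum output norms of entanglement-breaking channels, and the $2\ra q$ norms of contractions, to additive error $\eps$ in time $d^{\poly(1/\eps)}$. We ask whether the exponent of the dimension $d$ has to depend on $\eps$.

For $2\ra q$ norms and for \emph{unital} entanglement-breaking channels it does not. We give randomized algorithms with running time $2^{\poly(1/\eps)}\poly(d)$ for each fixed $q>2$ and each fixed Schatten exponent $\alpha>1$. The channel may be given by its Choi matrix alone, and it is enough that it be unital and PPT. The same running time holds for the injective norm of a real tensor of fixed order whose flattenings have operator norm at most one. For general entanglement-breaking channels the exponent must be $\tilde\Omega(\eps^{-1/3})$, assuming the randomized Gap-ETH.

Covering nets are too large to give these algorithms. Our main theorem shows that, when three flattenings of the map are bounded, far fewer outputs approximate all the others in absolutely convex hull. We find them by a random walk on matrix product states built from the input.
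\end{abstract}

\section{Introduction}

The norm of a linear map is the largest value of a convex function on the image of a unit ball. One way to estimate it is to cover the image by small balls and try every center. Brand\~ao and Harrow~\cite{BH15} showed that this gives polynomial-time approximation schemes for several maps that factor through $\ell_1$, because Maurey's sampling argument supplies covers with $d^{\poly(1/\eps)}$ points. The degree of these polynomials grows quickly with the accuracy. A scheme is called \emph{efficient} if it runs in time $f(\eps)\poly(d)$, where the degree of the polynomial does not depend on $\eps$. We ask when efficient schemes exist for the following three problems.

\medskip
\textbf{Output Norms of Channels:} For a channel $\Lambda$ and $\alpha>1$, estimate $\|\Lambda\|_{1\ra\alpha}=\max_\rho\|\Lambda(\rho)\|_\alpha$, the largest Schatten-$\alpha$ norm of an output state. General channels have no polynomial-time scheme under the exponential time hypothesis (ETH)~\cite{HM13}. Entanglement-breaking (EB) channels are those of the form
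\begin{equation}\label{eq:EB}
\Lambda(\rho)=\sum_{i=1}^l\tr(X_i\rho)\,Y_i ,
\end{equation}
where $\{X_i\}$ is a measurement and the $Y_i$ are states. Given this decomposition, the scheme of~\cite{BH15} takes time $d^{O(\alpha/\eps^2)}$ for $\alpha\geq2$.

\medskip
\textbf{Hypercontractive Norms:} For a matrix $A$ and $q>2$, estimate $\|A\|_{2\ra q}=\max_{\|x\|=1}\|Ax\|_q$. The additive schemes of~\cite{BH15} take time $d^{O(q/\eps^2)}$ for $q\geq 4$.

\medskip
\textbf{Injective Norms of Tensors:} For $T\in(\bbR^d)^{\ot r}$, estimate $\|T\|_{\inj}=\max\langle T,x_1\ot\cdots\ot x_r\rangle$ over unit vectors. Each \emph{flattening} of $T$, meaning a matrix obtained by splitting the indices into rows and columns, has operator norm at least $\|T\|_{\inj}$. We measure the error against these operator norms.

\medskip
Better covering nets cannot answer the question. The outputs of the completely dephasing channel form the probability simplex, and for large $d$ an $\eps$-cover of the simplex in $\ell_2$ has $d^{\Omega(1/\eps^2)}$ points. Yet a convex function on the simplex is maximized at one of $d$ vertices. So the geometric question is whether an output set always has few approximate vertices, and whether they can be found.

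\subsection{Summary of Results}

All three problems are described by Hermitian $d\times d$ matrices $P=(P_1,\ldots,P_n)$. The output of a state $\rho$ is $c(\rho)=(\tr P_a\rho)_{a}\in\bbR^n$. Write $P(b)=\sum_ab_aP_a$ and, with $b$ ranging over real unit vectors,
\begin{equation}\label{eq:params}
\sigma=\max_\rho\|c(\rho)\|=\max_b\|P(b)\|,\qquad
\kappa=\Big\|\sum_aP_a^2\Big\|,\qquad
v=\max_b\|P(b)\|_2 .
\end{equation}
The three flattenings of the tensor $(P_a)_{ij}$ have norms $\sqrt\kappa$, $\sqrt\kappa$ and $v$. We call a finite set $\cN$ of states an \emph{$\eps$-norming net} if
\[
\max_{\rho\in\cN}|\tr\rho P(b)|\geq\|P(b)\|-\eps\|b\|\qquad\text{for all }b\in\bbR^n .
\]
Equivalently, every output is within Euclidean distance $\eps$ of the convex hull of $\pm c(\cN)$.

\medskip
\textbf{Small norming nets:} If $\kappa\leq1$ and $v\leq V$, where $V\geq1$, a randomized algorithm constructs an $\eps$-norming net in time $2^{\poly(V/\eps)}\poly(d,n)$ (Theorem~\ref{thm:main}). To estimate $\sigma$ alone, time $(V/\eps)^{O(1/\eps^2)}\poly(d,n)$ suffices (Theorem~\ref{thm:euclid}).

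\medskip
\textbf{Efficient schemes:} We obtain randomized efficient schemes in the following cases.
\begin{enumerate}
\item \textbf{Channels:} $\|\Lambda\|_{1\ra\alpha}$ for fixed $\alpha\in(1,\infty]$, when $\Lambda$ is EB or merely PPT (its Choi matrix has positive partial transpose) and $\|\Lambda(I)\|=O(1)$. This includes all unital EB channels. Only the Choi matrix is needed (Corollary~\ref{cor:channel}). A decomposition~\eqref{eq:EB} improves the dependence on $\eps$ (Theorem~\ref{thm:warm}).
\item \textbf{Matrices:} $\|A\|_{2\ra q}^2$ to error $\eps\|A\|_{2\ra2}^2$ for fixed $q>2$, and $\|A\|_{2\ra q}^q$ to error $\eps\|A\|_{2\ra2}^2\|A\|_{2\ra\infty}^{q-2}$ for fixed real $q\geq3$ (Corollary~\ref{cor:2q}). These are the two error guarantees of~\cite{BH15}, where the second required even $q$.
\item \textbf{Tensors:} $\|T\|_{\inj}$ for real tensors of fixed order, to error $\eps$ times the largest norm of a flattening (Corollary~\ref{cor:tensor}).
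\end{enumerate}

\textbf{A lower bound:} The bounds on $v$ and on $\|\Lambda(I)\|$ cannot be dropped. Under the randomized Gap-ETH, any scheme for all EB channels needs exponent $\Omega(\eps^{-1/3}/\log(1/\eps))$, even if it is given the decomposition. The same holds for estimating $\sigma$ when only $\kappa\leq1$ is assumed (Theorem~\ref{thm:hard}).

For tensors of order three this gives a trichotomy. With one bounded flattening there is no polynomial-time scheme under ETH~\cite{HM13}. With two there is such a scheme, but no efficient one under the randomized Gap-ETH. With three there is an efficient scheme.

We have not optimized the polynomials. The fixed power of $d$ in Theorems~\ref{thm:euclid} and~\ref{thm:main} is large, and for general EB channels with $\alpha\geq2$ a gap remains between the exponents $\tilde\Omega(\eps^{-1/3})$ and $O(\eps^{-2})$.

\subsection{Comparison with prior work}

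Table~\ref{tab} lists the best earlier bounds that we know. ``Gaussian rounding'' refers to taking the top eigenvector of $P(g)$ for a Gaussian vector $g$, a standard step in tensor decomposition~\cite{MSS16}. When $\kappa\leq1$, the noncommutative Khintchine inequality shows that it succeeds with probability $d^{-O(1/\eps^2)}$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Problem & earlier & this paper\\
\midrule
unital EB, $\alpha\geq2$, decomposition given & $d^{O(\alpha/\eps^2)}$ \cite{BH15} & $2^{\tilde O(1/\eps^2)}\poly(d)$\\
unital PPT, Choi matrix given & $d^{\poly(1/\eps)}$ (Gaussian rounding) & $2^{\poly(1/\eps)}\poly(d)$\\
$2\ra q$ norm, fixed even $q\geq4$ & $d^{O(1/\eps^2)}$ \cite{BH15} & $2^{\tilde O(1/\eps^2)}\poly(d)$\\
3-tensors, bounded flattenings & $d^{O(1/\eps^2)}$ (Gaussian rounding) & $2^{\tilde O(1/\eps^2)}\poly(d)$\\
\bottomrule
\end{tabular}
\caption{Running times for additive error $\eps$ on inputs of size $\poly(d)$.}\label{tab}
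\end{table}

Efficient schemes were known when the error is measured against the Frobenius norm; see Shi and Wu~\cite{SW12} and Bernasconi and Malavolta~\cite{BM26}. In that setting spectral truncation reduces the dimension to $\poly(1/\eps)$. It does nothing in ours: the tensor $\sum_ie_i^{\ot3}$ has Frobenius norm $\sqrt d$, and each of its flattenings has $d$ singular values equal to one. Other recent work addresses different guarantees. This includes multiplicative approximation of $2\ra q$ norms within polynomial factors~\cite{HT26}, additive approximation of $p\ra q$ norms with an error set by the row norms~\cite{ABH26}, and quasipolynomial algorithms for optimizing LOCC and PPT measurements over separable states~\cite{BCY11,JWX26b}. We do not improve the last of these for general LOCC measurements.

Several ingredients are borrowed. Our walk is a discretized linear stochastic Schr\"odinger equation, of the kind used in quantum state diffusion~\cite{GP92}, and we analyze it by shifting the Gaussian mean as in Gaussian rounding. Lemma~\ref{lem:mf} adapts the argmax method of Jeronimo, Wu and Xu~\cite{JWX26a}. Building a many-copy starting state from the input tensor is an idea from Hastings's quantum algorithm for tensor PCA~\cite{Has20}; here the input is worst-case and the state is simulated classically. The quadratic perturbation in Section~\ref{sec:proof} is the classical farthest-point construction of exposed points. The lower bound starts from the Motzkin--Straus theorem, as earlier hardness proofs for tensors do~\cite{HL13}.

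\subsection{Notation}

The $d\times d$ density matrices form the set $\cD_d$. An unadorned $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_\alpha$ is a Schatten norm. For a unit vector $x$ we put $c(x)=c(xx^*)$. Cauchy--Schwarz gives $\|P(z)\|\leq\sqrt\kappa\|z\|$ for $z\in\bbC^n$. Throughout, $0<\eps\leq1/2$. Running times count arithmetic operations, with Gaussian sampling and spectral decomposition treated as exact polynomial-time primitives. The algorithms in theorems and corollaries succeed with probability at least $2/3$.

If $\bbP=N(0,\theta^2I)$ and $\bbQ=N(\mu,\theta^2I)$ are real Gaussian measures, then $\E_\bbP(d\bbQ/d\bbP)^2=e^{\|\mu\|^2/\theta^2}$. By Cauchy--Schwarz, every event $\mathcal E$ satisfies
\begin{equation}\label{eq:shift}
\bbP(\mathcal E)\geq\bbQ(\mathcal E)^2\,e^{-\|\mu\|^2/\theta^2}.
\end{equation}

\section{Warmup: channels with a known decomposition}

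All our algorithms use one subroutine, which multiplies a starting state by random matrices close to the identity. We state it for a state on $N$ copies of $\bbC^d$, although this section needs only $N=1$. Let $S_a=\frac1N\sum_{t=1}^NP_a^{(t)}$, where $P_a^{(t)}$ acts on copy $t$, and let $S(z)=\sum_az_aS_a$.

\begin{mybox}
\begin{algorithm}[Random walk]\label{alg:walk}\mbox{}\rm
\begin{description}
\item[Input:] $P$, a state $\Omega$ on $(\bbC^d)^{\ot N}$, and numbers $L\geq e$ and $0<\delta\leq s$.
\item[Output:] A state in $\cD_d$.
\end{description}
\begin{enumerate}
\item Set $\ell=\ln L$ and $k=\lceil C(n\ell s/\delta)^3\rceil$, for a large absolute constant $C$.
\item Draw $\zeta_0,\ldots,\zeta_{k-1}\in\bbC^n$ with independent circular complex Gaussian entries, $\E|\zeta_{j,a}|^2=\ell/k$.
\item Set $U_0=I$ and $U_{j+1}=\exp\big(P(\zeta_j)/(sN)\big)U_j$.
\item Choose $j\in\{0,\ldots,k-1\}$ uniformly. Output the average $\rho_j$ of the one-copy marginals of the state $\omega_j\propto U_j^{\ot N}\Omega\,(U_j^{\ot N})^*$.
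\end{enumerate}
\end{algorithm}
\end{mybox}

Let $\alpha'$ be the exponent conjugate to $\alpha$, and let $\bar\alpha=\max(2,\alpha')$.

\begin{thm}\label{thm:warm}
Fix $\alpha\in(1,\infty]$. Let $\Lambda$ be given in the form~\eqref{eq:EB}, with $d_1\times d_1$ matrices $X_i\geq0$ satisfying $\sum_iX_i\leq I$ and with $Y_i\in\cD_{d_2}$. Let $R=\max(1,\|\Lambda(I)\|)$. Then one can find a state $\rho$ with $\|\Lambda(\rho)\|_\alpha\geq\|\Lambda\|_{1\ra\alpha}-\eps$ in time
\[
(R/\eps)^{O(\eps^{-\bar\alpha})}\poly(d_1,d_2,l).
\]
\end{thm}

The proof uses two lemmas. The first says that the cost of the walk is set by the quality of its starting state, with no further dependence on $d$.

\begin{lem}\label{lem:walk}
Suppose $\|\sum_aS_a^2\|\leq s^2$. Let $b\in\bbR^n$ have $\|b\|\leq1$, and let $x$ be a unit eigenvector for the largest eigenvalue $\lambda$ of $P(b)$. If $\langle x^{\ot N},\Omega\,x^{\ot N}\rangle\geq1/L$, then with probability at least $\frac14L^{-32s^2/\delta^2}$ the output $\rho$ of Algorithm~\ref{alg:walk} satisfies $\tr\rho P(b)\geq\lambda-\delta$.
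\end{lem}

\begin{proof}
Rescale so that $s=1$. Then $\|S(z)\|\leq\|z\|$. Put $h=\ell/k$ and $\tau=4\ell/(\delta k)$, and let $\bbQ$ be the law obtained by adding $\tau b$ to every $\zeta_j$. Define $Z_j=\|U_j^{\ot N}\Omega^{1/2}\|_2^2$, so that $Z_0=1$. We bound $\E_\bbQ\ln Z_k$ from both sides.

The matrix $U_k^{\ot N}\Omega^{1/2}$ is an entire function of $(\zeta_0,\ldots,\zeta_{k-1})$, so $\ln Z_k$ is subharmonic on every complex line. The law $\bbQ$ is invariant under multiplying the deviation from its mean by a phase. Hence $\E_\bbQ\ln Z_k$ is at least the value at the mean:
\begin{equation}\label{eq:lower}
\E_\bbQ\ln Z_k\geq\ln\tr\big[\Omega\,e^{2k\tau S(b)}\big]\geq2k\tau\lambda-\ell .
\end{equation}

For the other side, write $A=S(\zeta_j)$, so that $Z_{j+1}/Z_j=\tr[\omega_je^{A^*}e^A]$. We have
\[
e^{A^*}e^A=I+A+A^*+\tfrac12(A^2+A^{*2})+A^*A+O\big(\|\zeta_j\|^3e^{2\|\zeta_j\|}\big).
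\]
Its expectation under $\bbQ$ is $I+2\tau S(b)+2\tau^2S(b)^2+h\sum_aS_a^2+O((\tau+\sqrt{nh})^3)$. Our choice of $k$ makes $k\,[2\tau^2+O((\tau+\sqrt{nh})^3)]\leq1\leq\ell$. The increment $\zeta_j$ is independent of $\omega_j$, and $\tr\omega_jS(b)=\tr\rho_jP(b)$. Using $\ln t\leq t-1$ and summing over $j$,
\begin{equation}\label{eq:upper}
\E_\bbQ\ln Z_k\leq2\tau\sum_{j<k}\E_\bbQ\tr\rho_jP(b)+2\ell .
\end{equation}

By~\eqref{eq:lower} and~\eqref{eq:upper}, the nonnegative variable $\lambda-\tr\rho P(b)$ has mean at most $3\ell/(2k\tau)=3\delta/8$ under $\bbQ$. So it is at most $\delta$ with $\bbQ$-probability at least $1/2$. Apply~\eqref{eq:shift} with $\theta^2=h/2$ and $\|\mu\|^2\leq k\tau^2$, for which $\|\mu\|^2/\theta^2\leq32\ell/\delta^2$.
\end{proof}

With $N=1$ and $\Omega=I/d$, the lemma recovers the $d^{O(1/\eps^2)}$ scheme for $\kappa\leq1$.

The second lemma translates channels into the language of~\eqref{eq:params}. Let $\Lambda$ be completely positive and trace-nonincreasing, with Choi matrix $J=\sum_{ij}e_ie_j^*\ot\Lambda(e_ie_j^*)$. Take an orthonormal basis $\{E_a\}$ of the Hermitian output matrices and set $P_a=\Lambda^*(E_a)$. Then $c(\rho)$ lists the coordinates of $\Lambda(\rho)$.

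\begin{lem}\label{lem:channel}
This family has $\kappa\leq\|J\|$ and $v^2\leq\|\Lambda(I)\|$. If $\Lambda$ is PPT, and in particular if it has the form~\eqref{eq:EB}, then $\|J\|\leq1$. Moreover, for $\delta=(\eps/2)^{\bar\alpha/2}$ there is a vector $b$ with $\|b\|\leq1$ and $P(b)\geq0$ such that every state $\rho$ obeys
\[
\tr\rho P(b)\geq\|P(b)\|-\delta\quad\Longrightarrow\quad\|\Lambda(\rho)\|_\alpha\geq\|\Lambda\|_{1\ra\alpha}-\eps .
\]
\end{lem}

\begin{proof}
Since $J=\sum_aP_a^T\ot E_a$, we have $(\sum_aP_a^2)^T=\tr_2J^2\leq\|J\|\tr_2J\leq\|J\|I$. The Kadison--Schwarz inequality gives $\tr\Lambda^*(B)^2\leq\tr\Lambda^*(B^2)\leq\|\Lambda(I)\|\,\|B\|_2^2$ for Hermitian $B$. A PPT operator satisfies the reduction criterion $J\leq(\tr_2J)\ot I$~\cite{HH99}, so $J\leq I$.

By duality there is $B\geq0$ with $\|B\|_{\alpha'}\leq1$ and $\|\Lambda^*(B)\|=\|\Lambda\|_{1\ra\alpha}$. Set its eigenvalues below $\eps/2$ to zero. This lowers $\|\Lambda^*(B)\|$ by at most $\eps/2$. Since $\tr B^{\bar\alpha}\leq1$, we now have $\|B\|_2\leq(2/\eps)^{\bar\alpha/2-1}=\eps/(2\delta)$. Let $b$ be the coordinates of $2\delta B/\eps$, and use $\|\Lambda(\rho)\|_\alpha\geq\tr\rho\Lambda^*(B)$.
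\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Take $b$ and $\delta$ from Lemma~\ref{lem:channel}. If $\|P(b)\|\leq\delta$, every state is a valid answer. Otherwise a top eigenvector $x$ of $P(b)$ satisfies
\[
\delta^2\leq\|\Lambda(xx^*)\|_2^2=\sum_i\langle x,X_ix\rangle\,\langle x,\Lambda^*(Y_i)x\rangle .
\]
So $\langle x,\Lambda^*(Y_i)x\rangle\geq\delta^2$ for some $i$, while $\tr\Lambda^*(Y_i)\leq R$. For that $i$, Lemma~\ref{lem:walk} applies with $N=s=1$, $\Omega\propto\Lambda^*(Y_i)$ and $L=eR/\delta^2$. Run the walk $O(L^{32/\delta^2})$ times for each $i$ with $\Lambda^*(Y_i)\neq0$, and keep the best output.
\end{proof}

\subsection{Hypercontractive norms}

\begin{cor}\label{cor:2q}
Let $A$ have at most $d$ rows and columns.
\begin{enumerate}
\item For fixed $q>2$, one can estimate $\|A\|_{2\ra q}^2$ to error $\eps\|A\|_{2\ra2}^2$ in time $2^{\poly(1/\eps)}\poly(d)$. For $q\geq4$ the first factor is $(1/\eps)^{O(1/\eps^2)}$.
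\item For real $q\geq3$, one can estimate $\|A\|_{2\ra q}^q$ to error $\eps\|A\|_{2\ra2}^2\|A\|_{2\ra\infty}^{q-2}$ in time $(1/\eps)^{O(q^2/\eps^2)}\poly(d)$.
\end{enumerate}
\end{cor}

\begin{proof}
Normalize $\|A\|_{2\ra2}=1$. Put $\alpha=q/2$, $P_i=A^*e_ie_i^*A$ and $\mu=\|A\|_{2\ra\infty}^2=\max_i\tr P_i\leq1$. By convexity, $\|A\|_{2\ra q}^q=\max_\rho\sum_ic_i(\rho)^\alpha$. Part 1 is Theorem~\ref{thm:warm} with $X_i=P_i$, $Y_i=e_ie_i^*$ and $R=1$.

For part 2, note that $\kappa\leq\mu$. Let $x$ be an optimal unit vector, let $p=c(x)$, and set $b_i=p_i^{\alpha-1}/\mu^{\alpha-3/2}$. Then $\|b\|\leq1$, because $p_i\leq\mu$, $\sum_ip_i\leq1$ and $2\alpha-2\geq1$. Convexity gives, for every state $\rho$,
\[
\sum_ic_i(\rho)^\alpha\geq\sum_ip_i^\alpha+\alpha\mu^{\alpha-3/2}\langle b,c(\rho)-p\rangle .
\]
This shows that $x$ is a top eigenvector of $P(b)$. It also shows that accuracy $\delta=\eps\sqrt\mu/\alpha$ in direction $b$ gives the required error $\eps\mu^{\alpha-1}$. We may assume $\sum_ip_i^\alpha>\eps\mu^{\alpha-1}$, since otherwise every state is a valid answer. Then some $i$ has $p_i\geq\eps^{1/(\alpha-1)}\mu\geq\eps^2\tr P_i$. Try every $i$, and apply Lemma~\ref{lem:walk} with $N=1$, $\Omega=P_i/\tr P_i$, $s=\sqrt\mu$ and $L=e/\eps^2$.
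\end{proof}

\section{Algorithm for the Euclidean norm}\label{sec:euclid}

Without a decomposition we have no list of good starting states. We can afford $L=\poly(d)$ in Lemma~\ref{lem:walk} only if $s/\delta$ is an absolute constant, and on one copy $s=\sqrt\kappa$ may be much larger than $\sigma$. Passing to $N\approx\kappa/\sigma^2$ copies brings $s$ down to $O(\sigma)$. The maximally mixed state would then have $L=d^N$, so we replace it by a state built from $P$.

From now on the $P_a$ are real symmetric. This loses no generality. The matrices $P_a\oplus\overline{P_a}$ are real in a common basis, and passing to them preserves $\kappa$ and every $\|P(b)\|$ and multiplies $v$ by $\sqrt2$. A state for the doubled family with diagonal blocks $\rho_1,\rho_2$ gives the state $\rho_1+\overline{\rho_2}$ for $P$, with the same output.

For even $m$, define
\begin{equation}\label{eq:mps}
\Psi_m=\sum_{a_1,\ldots,a_m}\tr(P_{a_1}\cdots P_{a_m})\;\vect(P_{a_1})\ot\cdots\ot\vect(P_{a_m})\ \in(\bbC^d)^{\ot2m},
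\end{equation}
where $\vect(Z)=\sum_{ij}Z_{ij}\,e_i\ot e_j$.

\begin{mybox}
\begin{algorithm}[Coarse search]\label{alg:coarse}\mbox{}\rm
\begin{description}
\item[Input:] A real symmetric family $P$ and numbers $K,V\geq1$.
\item[Output:] A state in $\cD_d$.
\end{description}
\begin{enumerate}
\item Set $m=2\lceil K\rceil$ and $N=2m$. If $\Psi_m=0$, output $I/d$.
\item Run Algorithm~\ref{alg:walk} with $\Omega=\Psi_m\Psi_m^*/\|\Psi_m\|^2$, $s=2$, $\delta=1/4$ and $L=d^2(16KV^2)^m$.
\end{enumerate}
\end{algorithm}
\end{mybox}

The vector $U^{\ot2m}\Psi_m$ is never written out. It is a periodic matrix product state with $m$ sites of dimension $d^2$, whose $d\times d$ site matrices are $\sum_a(UP_aU^T)_{ij}P_a$. Its norm and marginals are traces of products of $d^2\times d^2$ transfer matrices. So Algorithm~\ref{alg:coarse} takes time $\poly(d,n,K,\log V)$.

\begin{thm}\label{thm:euclid}
Suppose $\kappa\leq1$ and $v\leq V$, where $V\geq1$. One can find a state $\rho$ with $\|c(\rho)\|\geq\sigma-\eps$ in time $(V/\eps)^{O(1/\eps^2)}\poly(d,n)$.
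\end{thm}

We begin with the bound on $s$.

\begin{lem}\label{lem:mf}
Let $H_1,\ldots,H_n$ act on a tensor product of sites, each being a sum of one-site Hermitian operators. Then some product unit vector $u$ satisfies
\[
\Big\|\sum_aH_a^2\Big\|\leq\sum_a\big(\langle H_a\rangle_u^2+2\Var_u(H_a)\big),
\]
where $\langle H\rangle_u=\langle u,Hu\rangle$ and $\Var_u(H)=\langle H^2\rangle_u-\langle H\rangle_u^2$. In particular, $\|\sum_aS_a^2\|\leq\sigma^2+2\kappa/N$.
\end{lem}

\begin{proof}
Let $\psi$ be a top eigenvector of $\sum_aH_a^2$. Choose a product unit vector $u$ maximizing $|\langle u,\psi\rangle|$, with its phase fixed so that $\langle u,\psi\rangle>0$. For real $t$ the vector $e^{tH_a}u$ is again a product vector. Therefore
\[
\operatorname{Re}\langle e^{tH_a}u,\psi\rangle\leq\langle u,\psi\rangle\,\|e^{tH_a}u\| ,
\]
with equality at $t=0$. Comparing second derivatives there gives $\operatorname{Re}\langle H_a^2u,\psi\rangle\leq\langle u,\psi\rangle(2\langle H_a^2\rangle_u-\langle H_a\rangle_u^2)$. Sum over $a$ and divide by $\langle u,\psi\rangle$.

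For $H_a=S_a$ and $u=u_1\ot\cdots\ot u_N$, the means form the vector $c(\frac1N\sum_tu_tu_t^*)$, and the variances sum to at most $\kappa/N$.
\end{proof}

The next lemma is where the third flattening enters.

\begin{lem}\label{lem:coarse}
Suppose $\sigma\leq1$, $\kappa\leq K$ and $v\leq V$. Let $b\in\bbR^n$ have $\|b\|\leq1$ and $\lambda:=\lambda_{\max}(P(b))\geq1/2$. With probability at least $d^{-O(1)}(2KV)^{-O(K)}$, Algorithm~\ref{alg:coarse} outputs a state with $\tr\rho P(b)\geq\lambda-1/4$.
\end{lem}

\begin{proof}
Let $x$ be a real top eigenvector of $P(b)$, so that $\|c(x)\|\geq1/2$. Since $m$ is even,
\[
\langle x^{\ot2m},\Psi_m\rangle=\tr P(c(x))^m\geq\langle x,P(c(x))x\rangle^m=\|c(x)\|^{2m}\geq4^{-m}.
\]
The linear map $e_a\mapsto\vect(P_a)$ has norm $v$. Using $|\tr Z|^2\leq d\|Z\|_2^2$ and summing over one index at a time,
\[
\|\Psi_m\|^2\leq v^{2m}d\sum_{a_1,\ldots,a_m}\|P_{a_1}\cdots P_{a_m}\|_2^2\leq d^2(KV^2)^m .
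\]
Thus $\langle x^{\ot N},\Omega x^{\ot N}\rangle\geq1/L$. Lemma~\ref{lem:mf} gives $\|\sum_aS_a^2\|\leq1+2K/N\leq s^2$. By Lemma~\ref{lem:walk} the success probability is at least $\frac14L^{-2048}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
We may assume $\sigma>\eps$. Choose a unit $b$ with $\lambda_{\max}(P(b))=\sigma$ and a real top eigenvector $x$. Then $c(x)=\sigma b$. By trying the powers of two in $[\eps,1]$, we may assume that we know $t$ with $\sigma\leq t<2\sigma$.

Run Algorithm~\ref{alg:coarse} on $P/t$ with parameters $t^{-2}$ and $V/t$. With probability at least $d^{-O(1)}(V/\eps)^{-O(1/\eps^2)}$, it returns a state whose output $w$ under $P$ has $\langle b,w\rangle\geq\sigma-t/4\geq\sigma/2$. In that case $\langle x,P(w)x\rangle\geq\sigma^2/2$, while $\|P(w)\|_2\leq V\sigma$. So the state $\Omega=P(w)^2/\tr P(w)^2$ has $\langle x,\Omega x\rangle\geq\eps^2/(4V^2)$.

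Now run Algorithm~\ref{alg:walk} from $\Omega$ with $N=s=1$, $\delta=\eps$ and $L=4V^2/\eps^2$. With probability at least $(V/\eps)^{-O(1/\eps^2)}$ it returns $\rho$ with $\|c(\rho)\|\geq\langle b,c(\rho)\rangle\geq\sigma-\eps$. Repeat both stages and keep the best state.
\end{proof}

\section{Generalized algorithm for norming nets}

Norms other than the Euclidean one can be attained in a direction $b$ where $\|P(b)\|$ is much smaller than $\sigma$. Coarse search does not reach such directions. We therefore first replace $P$ by a random family $Q$. With a probability that does not depend on $d$, the vector we seek has an almost maximal output under $Q$.

\begin{mybox}
\begin{algorithm}[Sampling one point of a norming net]\label{alg:net}\mbox{}\rm
\begin{description}
\item[Input:] A real symmetric family $P$ with $\kappa\leq1$ and $v\leq V$, where $V\geq1$.
\item[Output:] A state in $\cD_d$.
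\end{description}
Set $\eta=\eps/4$, $\Delta=\eta^5/144$, $\theta=\Delta\eta^2/32$ and $K=16V^2/\eta^4$.
\begin{enumerate}
\item Draw $(\xi,\xi_0)\sim N(0,\theta^2I_{n+1})$. Put $A=P(\xi)-\xi_0I$ and $F=(I+A^2/\Delta^2)^{-1}$.
\item On real symmetric matrices with the Hilbert--Schmidt inner product, define $\cT(Z)=\sum_aP_aZP_a$ and $\cB(Z)=F\,\cT(Z)F$. Let $Q=(Q_e)$ be the orthonormal left singular vectors of $\cB$ with singular value at least $\eta^2/4$.
\item Run Algorithm~\ref{alg:coarse} on $Q$ with parameters $K$ and $1$. Call the result $\Omega$.
\item Run Algorithm~\ref{alg:walk} on $P$ and $\Omega$ with $N=s=1$, $L=e$ and $\delta=\eta/2$.
\end{enumerate}
\end{algorithm}
\end{mybox}

\begin{thm}\label{thm:main}
Let $P_1,\ldots,P_n$ be Hermitian $d\times d$ matrices with $\kappa\leq1$ and $v\leq V$, where $V\geq1$. One can construct an $\eps$-norming net in time $2^{\poly(V/\eps)}\poly(d,n)$, by repeating Algorithm~\ref{alg:net}. In particular, a norming net of that size exists.
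\end{thm}

We give the applications first and the proof afterwards.

\subsection{Consequences of Theorem~\ref{thm:main}}

\begin{cor}\label{cor:channel}
Fix $\alpha\in(1,\infty]$. Let $\Lambda$ be completely positive and trace-nonincreasing, with input and output dimensions at most $d$. Suppose that its Choi matrix satisfies $J\leq I$, as holds for PPT and EB channels, and that $\Lambda(I)\leq RI$ with $R\geq1$. Given $J$, one can find a state $\rho$ with $\|\Lambda(\rho)\|_\alpha\geq\|\Lambda\|_{1\ra\alpha}-\eps$ in time $2^{\poly(R/\eps)}\poly(d)$.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:channel}, $\kappa\leq1$ and $v\leq\sqrt R$, and any $(\eps/2)^{\bar\alpha/2}$-norming net contains such a state.
\end{proof}

The case $\alpha=\infty$ is an efficient scheme for maximizing $\tr M(\rho\ot\rho')$ over product states, for every $M$ with $0\leq M\leq I$ whose two partial traces are at most $I$. Indeed, this maximum is $\|\Lambda\|_{1\ra\infty}$ for the map with Choi matrix $M$.

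\begin{cor}\label{cor:tensor}
Fix $r\geq3$. Suppose that the flattenings of $T\in(\bbR^d)^{\ot r}$ with row indices $\{1\}$, $\{2\}$ and $\{1,2\}$ have operator norm at most one. Then $\|T\|_{\inj}$ can be estimated to error $\eps$ in time $2^{\poly(1/\eps)}\poly(d^r)$. For $r=3$ the first factor is $(1/\eps)^{O(1/\eps^2)}$.
\end{cor}

\begin{proof}
For $a\in[d]^{r-2}$, let $T_a$ be the matrix obtained by fixing the last $r-2$ indices, and put $P_a=\left(\begin{smallmatrix}0&T_a\\T_a^T&0\end{smallmatrix}\right)$. Then $\kappa\leq1$ and $v\leq\sqrt2$. If $r=3$, then $\|T\|_{\inj}=\sigma$ and Theorem~\ref{thm:euclid} applies.

In general $\|T\|_{\inj}$ is the maximum of $\|P(b)\|$ over product unit vectors $b$. It is therefore within $\eps$ of $\max_{\rho\in\cN}\|c(\rho)\|_{\inj}$ for any $\eps$-norming net $\cN$. Each $c(\rho)$ is a tensor of order $r-2$ with Frobenius norm at most one. On each of its indices, project onto the singular vectors of the corresponding flattening whose singular values are at least $\eps/r$. This changes the injective norm by at most $\eps$ and leaves dimensions at most $r^2/\eps^2$. Finish by exhaustive search and rescale $\eps$.
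\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We need two facts about $Q$. The first holds for every outcome of step 1.

\begin{lem}\label{lem:Q}
The family $Q$ has $\sigma\leq v\leq1$ and $\kappa\leq K$.
\end{lem}

\begin{proof}
Orthonormality gives the first claim. Let $\{Z_f\}$ be the right singular vectors of $\cB$. Since $0\leq F\leq I$,
\[
\frac{\eta^4}{16}\sum_eQ_e^2\leq\sum_f\cB(Z_f)^2\leq F\Big(\sum_f\cT(Z_f)\cT(Z_f)^T\Big)F .
\]
Extend $\{Z_f\}$ to an orthonormal basis of all real matrices, with $\cT$ given by the same formula. This only adds positive terms to the last sum. For such a basis $\sum_fZ_fMZ_f^T=(\tr M)I$, so the sum becomes $\sum_{a,a'}\tr(P_aP_{a'})P_aP_{a'}$. The Gram matrix $(\tr P_aP_{a'})$ is at most $V^2I$. Hence the sum is at most $V^2\sum_aP_a^2\leq V^2I$.
\end{proof}

\begin{lem}\label{lem:capture}
Let $b$ be a unit vector with $\lambda_{\max}(P(b))\geq3\eta$. There are a vector $b'$ with $\|b'-b\|\leq\eta$ and a real unit top eigenvector $x$ of $P(b')$ with the following property. With probability at least $\frac14e^{-8/\theta^2}$, the matrix $xx^T$ is within Hilbert--Schmidt distance $1/8$ of the span of $Q$.
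\end{lem}

\begin{proof}
The function $\rho\mapsto\langle b,c(\rho)\rangle+\frac\eta2\|c(\rho)\|^2$ is convex and depends only on the real part of $\rho$. So it is maximized at a real pure state $xx^T$. Put $c_*=c(x)$ and $b'=b+\eta c_*$. Then $2\eta\leq\|c_*\|\leq1$. Expanding the quadratic around $c_*$, maximality says that
\begin{equation}\label{eq:exposed}
\langle b',c_*-c(\rho)\rangle\geq\frac\eta2\|c(\rho)-c_*\|^2\qquad\text{for all }\rho\in\cD_d .
\end{equation}
In particular $x$ is a top eigenvector of $P(b')$. Call its eigenvalue $\lambda$, and put $G=\lambda I-P(b')\geq0$.

Let $W$ be the $d\times n$ matrix with columns $P_ax$. Then $\|W\|_2\leq1$ and $\cT(xx^T)=WW^T$. Write $W=xc_*^T+W_\perp$, where $W_\perp=(I-xx^T)W$. For a real unit vector $y\perp x$, apply~\eqref{eq:exposed} to the vector $x\cos t+y\sin t$ and let $t\ra0$. This gives $y^TGy\geq2\eta\|W^Ty\|^2$. Both $G$ and $W_\perp^T$ annihilate $x$, so
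\begin{equation}\label{eq:hessian}
W_\perp W_\perp^T\leq G/(2\eta).
\end{equation}

Consider the ideal filter $F_0=(I+G^2/\Delta^2)^{-1}$, which is the value of $F$ at $(\xi,\xi_0)=(b',\lambda)$. It fixes $x$ and has $\|F_0GF_0\|\leq\Delta/2$. By~\eqref{eq:hessian}, $\|F_0W_\perp\|\leq\sqrt{\Delta/(4\eta)}=\eta^2/24$. Expanding $F_0W=xc_*^T+F_0W_\perp$ produces three error terms, each of Hilbert--Schmidt norm at most $\|F_0W_\perp\|$. Hence
\begin{equation}\label{eq:ideal}
\big\|F_0WW^TF_0-\|c_*\|^2xx^T\big\|_2\leq\eta^2/8 .
\end{equation}

Next let $\bbQ$ be the law of $(\xi,\xi_0)$ shifted to have mean $(b',\lambda)$. Under $\bbQ$, the matrix $A$ has mean $A_0=-G$, and $\E_\bbQ(A-A_0)^2\leq2\theta^2I$. We have $F=\frac12\sum_\pm(I\pm iA/\Delta)^{-1}$, and these resolvents are contractions. The resolvent identity gives
\[
\|(F-F_0)W\|_2\leq\frac1{2\Delta}\sum_\pm\big\|(A-A_0)(I\pm iA_0/\Delta)^{-1}W\big\|_2 .
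\]
The matrices to the right of $A-A_0$ are deterministic, so $\E_\bbQ\|(F-F_0)W\|_2^2\leq2\theta^2/\Delta^2$. Thus $\|(F-F_0)W\|_2\leq2\theta/\Delta=\eta^2/16$ with $\bbQ$-probability at least $1/2$. Since $\|(b',\lambda)\|^2\leq8$, inequality~\eqref{eq:shift} shows that this event has probability at least $\frac14e^{-8/\theta^2}$ in the algorithm.

On this event $\|FWW^TF-F_0WW^TF_0\|_2\leq\eta^2/8$. With~\eqref{eq:ideal}, this puts $\|c_*\|^2xx^T$ within $\eta^2/4$ of $\cB(xx^T)$. By the definition of $Q$, the matrix $\cB(xx^T)$ is within $\eta^2/4$ of the span of $Q$. Dividing by $\|c_*\|^2\geq4\eta^2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Make $P$ real as in Section~\ref{sec:euclid}, and fix a unit vector $b$. We claim that one run of Algorithm~\ref{alg:net} gives $|\tr\rho P(b)|\geq\|P(b)\|-3\eta$ with probability at least $p=d^{-O(1)}2^{-\poly(V/\eps)}$. This is trivial if $\|P(b)\|\leq3\eta$. Otherwise change the sign of $b$ if necessary so that $\lambda_{\max}(P(b))=\|P(b)\|$, and take $b'$ and $x$ from Lemma~\ref{lem:capture}.

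Condition on the event of that lemma, and let $Q(\beta)$ be the projection of $xx^T$ onto the span of $Q$. Then $\|\beta\|\leq1$ and $\|Q(\beta)-xx^T\|\leq1/8$, so $\lambda_{\max}(Q(\beta))\geq7/8$. By Lemmas~\ref{lem:coarse} and~\ref{lem:Q}, with probability at least $d^{-O(1)}(2K)^{-O(K)}$ step 3 gives $\tr\Omega\,Q(\beta)\geq5/8$. In that case $\langle x,\Omega x\rangle\geq1/2$.

Lemma~\ref{lem:walk} then applies to step 4 in the direction $b'/2$. With probability at least $e^{-O(1/\eta^2)}$, it gives $\tr\rho P(b')\geq\lambda_{\max}(P(b'))-\eta$. Since $\|P(b')-P(b)\|\leq\eta$, the claim follows.

Finally, take an $(\eta/2)$-cover of the unit sphere of $\bbR^n$ with at most $(5/\eta)^n$ points; it is used only in the analysis. After $O(p^{-1}n\log(1/\eps))$ independent runs, with probability at least $2/3$ every point of the cover has had a successful run. Both $\|P(b)\|$ and $|\tr\rho P(b)|$ are $1$-Lipschitz in $b$. So the outputs form a norming net with error $3\eta+\eta=\eps$.
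\end{proof}

\appendix

\section{Hardness for general entanglement-breaking channels}

The randomized Gap-ETH~\cite{Din16,MR17} asserts that, for some constant gap, randomized algorithms need time $2^{\Omega(n)}$ to distinguish satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates that fraction of the clauses. The linear-size reductions of~\cite{PY91} give the form that we use. There are constants $D,\gamma>0$ such that estimating the independence number $\iota(G)$ of an $M$-vertex graph of maximum degree $D$, to within $\gamma M$, takes time $2^{\Omega(M)}$.

\begin{thm}\label{thm:hard}
Assume the randomized Gap-ETH. Fix $\alpha\in(1,\infty]$ and a sufficiently small $\eps>0$. Suppose that a randomized algorithm running in time $O(d^{\,t})$ estimates either of the following to error $\eps$:
\begin{enumerate}
\item $\sigma$, for all families of at most $d$ real symmetric $d\times d$ matrices with $\kappa\leq1$;
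\item $\|\Lambda\|_{1\ra\alpha}$, for all EB channels with input and output dimensions at most $d$, given a decomposition~\eqref{eq:EB} with at most $d^2$ terms.
\end{enumerate}
Then $t=\Omega(\eps^{-1/3}/\log(1/\eps))$.
\end{thm}

\begin{proof}
The idea is to store $r-1$ vertices in each site of dimension $r$. Adding isolated vertices, assume $M=m(r-1)$, and split the vertices into $m$ blocks of size $r-1$. Give each block a site $\bbC^r$, with one basis vector for each of its vertices and one spare. The input dimension is $d=r^m$. We keep $r$ fixed and let $m\ra\infty$.

\emph{A convex objective.} For $\rho\in\cD_d$, let $z(\rho)$ list the real parts of its $m$ one-site marginals. This is a vector in a Euclidean space of dimension $n=mr(r+1)/2$. Let $p\in\bbR_{\geq0}^M$ collect the diagonal entries indexed by vertices, and let $A_G$ be the adjacency matrix. Define
\[
f(z)=(D+2)\|z\|^2+\frac2{r-1}\sum_ip_i-p^T(I+A_G)p .
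\]
The Motzkin--Straus theorem~\cite{MS65} says that $p^T(I+A_G)p\geq(\sum_ip_i)^2/\iota(G)$ for $p\geq0$. Together with $\|z\|^2\leq m$, this gives
\[
\max_\rho f(z(\rho))=(D+2)m+\frac{\iota(G)}{(r-1)^2}.
\]
The maximum is attained by a real pure product state that puts probability $1/(r-1)$ on each vertex of a largest independent set and the remainder on the spare vectors.

The quadratic part of $f$ is $\langle z,Hz\rangle$ with $I\leq H\leq(2D+2)I$. Completing the square gives $f(z)=\|H^{1/2}z+w\|^2-\|w\|^2$ for an explicit $w$ with $\|w\|^2\leq M/(r-1)^2\leq m$.

\emph{A measurement.} On each site use the following $r^2$ effects, each paired with an estimate:
\[
\tfrac1re_ie_i^T\ \mapsto\ r\,e_ie_i^T,\qquad
\tfrac1{2r}(e_i\pm e_j)(e_i\pm e_j)^T\ \mapsto\ \pm\tfrac r2(e_ie_j^T+e_je_i^T)\quad(i<j).
\]
The effects sum to $I$. The estimate has Hilbert--Schmidt norm at most $r$, and its mean is the real part of the marginal. Let $\{X_o\}$ be the product measurement, which has $d^2$ outcomes, and let $\hat z(o)$ list the estimates. With $C=\sqrt{2D+2}+1$, set
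\[
y(o)=\frac{H^{1/2}\hat z(o)+w}{Cr\sqrt m},\qquad P_a=\sum_oy_a(o)X_o .
\]
Then $\|y(o)\|\leq1$. By Kadison--Schwarz, $\sum_aP_a^2\leq\sum_o\|y(o)\|^2X_o\leq I$. Moreover
\[
\sigma^2=\frac{(D+2)m+\|w\|^2+\iota(G)/(r-1)^2}{C^2r^2m}.
\]
Choose $r=\Theta(\eps^{-1/3})$ to be the largest integer with $4C^2r^3\eps\leq\gamma$. An estimate of $\sigma^2$ to error $2\eps$ then determines $\iota(G)$ to within $\gamma M/2$. An estimate of $\sigma\in[0,1]$ to error $\eps$ provides one.

\emph{A channel.} Let $\Lambda$ perform the measurement $\{X_o\}$ and prepare the state $y(o)y(o)^T+(1-\|y(o)\|^2)I/n$. We show that $\|\Lambda\|_{1\ra\alpha}=\sigma^2+o(1)$ as $m\ra\infty$. Put $\Gamma=\sum_o\tr(X_o\rho)\,y(o)y(o)^T$. The lower bound follows from $\Lambda(\rho)\geq\Gamma\geq c(\rho)c(\rho)^T$.

For the upper bound, let $b$ be a real unit vector. Then $\langle b,y(o)\rangle$ is a constant plus a sum of functions $g_j$ of the outcome at site $j$, and $\sum_j\max|g_j|^2\leq\|H\|/(C^2m)\leq1/m$. It follows that $P(b)$ is a sum of one-site operators, that $\Var_u(P(b))\leq1/m$ for product $u$, and that
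\[
b^T\Gamma b\leq\tr\rho P(b)^2+1/m .
\]
Apply Lemma~\ref{lem:mf} to $P(b_1),\ldots,P(b_k)$, where the $b_i$ are orthonormal eigenvectors for the $k$ largest eigenvalues of $\Gamma$. These eigenvalues then sum to at most $\sigma^2+3k/m$. The remaining eigenvalues are each at most $1/k$ and sum to at most one. Therefore
\[
\|\Lambda(\rho)\|_\alpha\leq\sigma^2+3k/m+k^{-1/\alpha'}+n^{-1/\alpha'},
\]
which is $\sigma^2+o(1)$ for $k=\lfloor\sqrt m\rfloor$. So for large $m$, an estimate of $\|\Lambda\|_{1\ra\alpha}$ to error $\eps$ also gives $\sigma^2$ to error $2\eps$.

Both instances have $n\leq d$ for large $m$ and can be written down in time $d^{O(1)}$; rounding the entries of $y(o)$ towards zero at $O(\log d)$ bits changes the values by $o(1)$. Either algorithm therefore estimates $\iota(G)$ in time $d^{\,t+O(1)}=2^{(t+O(1))M\log_2r/(r-1)}$. The hypothesis forces $t+O(1)=\Omega(r/\log r)$.
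\end{proof}

\end{document}
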